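# Two Coverage Thresholds for the Multi-Head Critic Bonus: Sharp Rates under Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement among bootstrapped value heads is a cheap substitute for count-based exploration. Dai et al. (2025) justify it in linear MDPs by an asymptotic theorem for one query, in fixed dimension, with coverage that grows linearly in the sample size. We determine the finite-sample accuracy of the same estimator for all queries at once, under arbitrary adaptive data collection. Suppose there are $K$ heads and that the $d\times d$ coverage matrix has smallest eigenvalue at least $\mu$ and average eigenvalue at most $\kappa\mu$. For $\kappa$ above a constant, $\mu\gtrsim d\log\kappa$ and $K\gtrsim d$, the worst-case relative error has order
$$\sqrt{d/K}+\sqrt{(\log d)/\mu}+(d\log\kappa)/\mu .$$
Consistency therefore has the threshold $\mu\asymp d\log\kappa$. Underestimation has a second, much lower threshold. With enough heads, the bonus is never appreciably too small once $\mu\gg d\log\log\kappa$. For large $\kappa$, this double logarithm is necessary.

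## 1 Introduction

Optimistic algorithms for linear MDPs explore through the elliptical bonus $\sqrt{\phi^\top\Lambda^{-1}\phi}$, where $\Lambda$ is the regularized Gram matrix of past features (Jin et al., 2020). Curiosity-Driven Exploration (Dai et al., 2025) avoids forming $\Lambda^{-1}$. It fits several value heads to random subsets of the data and uses their standard deviation as the bonus. Theorem 3.2 of that paper states that this quantity consistently estimates a multiple of the elliptical bonus.

That theorem gives no rate in the number of heads and treats one query in fixed dimension. It assumes that $\Lambda/n$ has a positive definite limit, and its proof treats the noise as independent of the whole design. A learning agent, however, chooses features in response to earlier rewards, and it may visit some directions only logarithmically often.

We keep the estimator unchanged and prove four results.

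(i) Theorem 3.1 bounds the relative error uniformly over queries, for adaptive data and finite $n$, $d$ and $K$. Coverage $\lambda_{\min}(\Lambda)\gg d\log n$ and $K\gg d$ heads suffice for consistency.

(ii) Theorem 3.2 shows that every term of the rate is attained.

(iii) Theorem 3.3 rules out underestimation as soon as $\lambda_{\min}(\Lambda)\gg d\log\log n$, using $O(d\log^2n)$ heads.

(iv) Theorem 3.4 shows that at double-logarithmic coverage the bonus can fall to an arbitrarily small fraction of its target. We call this **disagreement collapse**.

## 2 Preliminaries: Linear MDPs and Multi-Head Critics

We write $|\cdot|$ for the Euclidean norm, $|z|_M^2=z^\top Mz$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm.

### 2.1 Regression model

In a linear MDP, the action-value function of a policy at a given step is $\phi(s,a)^\top w^\star$ (Jin et al., 2020, Proposition 2.3). Like Dai et al., we fix a step and regress returns $G_i=\phi_i^\top w^\star+\varepsilon_i$ on features $\phi_i\in\mathbb R^d$, for $i\le n$.

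**Assumption 2.1.** For some filtration $(\mathcal F_i)$, the feature $\phi_i$ is $\mathcal F_{i-1}$-measurable with $|\phi_i|\le1$. The noise $\varepsilon_i$ is $\mathcal F_i$-measurable and satisfies
$$\mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]=\sigma^2>0,\qquad \mathbb E[e^{t\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{s^2\sigma^2t^2/2}\quad(t\in\mathbb R).$$

This assumption holds throughout. A rule for choosing the features is called a *design*.

### 2.2 The two bonuses

Fix $\lambda>0$ and $\zeta\in(0,1)$ with $\zeta n$ an integer. Draw $K\ge2$ uniform subsets $S_k\subset[n]$ of size $\zeta n$, independently of one another and of the data. The heads are
$$\widehat w^{(k)}=\arg\min_w\sum_{i\in S_k}(G_i-\phi_i^\top w)^2+\zeta\lambda|w|^2 .$$
Put $V=\sum_i\phi_i\phi_i^\top$ and $\Lambda=\lambda I+V$. The bonuses are
$$b^{\rm boot}(\phi)=\operatorname{std}\{\phi^\top\widehat w^{(k)}:k\le K\},\qquad b^{\rm cnt}(\phi)=|\phi|_{\Lambda^{-1}},$$
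where the sample variance has divisor $K-1$. With $\rho=(1-\zeta)/\zeta$ and $\beta=\sigma\sqrt\rho$, define
$$\mathrm{Err}=\sup_{\phi\ne0}\left|\frac{b^{\rm boot}(\phi)^2}{\beta^2\,b^{\rm cnt}(\phi)^2}-1\right| .$$
We use relative error because both bonuses vanish as coverage grows.

For deterministic $\mu>0$ and $\kappa\ge1$, the *coverage event* is
$$\mathcal E=\{\Lambda\succeq\mu I,\ \operatorname{tr}\Lambda\le\kappa d\mu\}.$$
If $\mu\ge\lambda$, the trace condition always holds with $\kappa=1+n/(d\mu)$. For $\delta\in(0,1)$, set
$$L=\log(8d/\delta),\qquad \Gamma_0=L+\lambda\big(1+|w^\star|^2/\sigma^2\big)+\log(1+1/\lambda),$$
$$\Gamma=d\log(e\kappa)+\Gamma_0,\qquad \Gamma^-=d\log(3+\log\kappa)+\Gamma_0 .$$
Constants $c,C>0$ depend only on $\zeta$ and $s$ and may change between occurrences. A constant $C_\eta$ may also depend on $\eta$.

## 3 Sharp Guarantees for the Critic Bonus

### 3.1 Challenge of adaptive data

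To first order, the disagreement among heads is determined by the residuals of the full ridge fit. An adaptive design can distort these residuals in two ways. It can bias the fit, which enlarges them. It can also make the fit reproduce the noise, which shrinks them. The two distortions become possible at very different levels of coverage.

### 3.2 Consistency and its rate

**Theorem 3.1.** *Let $\mu\ge C\Gamma$ and $K\ge d+L$. Outside an event of probability $\delta$, the event $\mathcal E$ implies*
$$\mathrm{Err}\le C\left(\sqrt{\frac{d+L}{K}}+\sqrt{\frac L\mu}+\frac\Gamma\mu\right).$$
*If the supremum is restricted to $q$ queries chosen before the subsets are drawn, then $d+L$ may be replaced by $\log(8q/\delta)$ in both places.*

**Theorem 3.2.** *Let the noise be i.i.d. $N(0,1)$, with $w^\star=0$ and $\lambda=1$. Suppose $d\ge2$, $\kappa\ge C$, $\mu\ge Cd\log\kappa$ and $K\ge Cd$. There is a design with $n\le(\kappa d\mu)^C$ for which, with probability at least $c$, the event $\mathcal E$ holds and*
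$$\mathrm{Err}\ge c\left(\sqrt{\frac dK}+\sqrt{\frac{\log d}\mu}+\frac{d\log\kappa}\mu\right).$$

The first term is Monte Carlo error. The second comes from fluctuations of the squared noise, and the third from the bias of an adaptive fit. The proofs are in Appendices A and B.

### 3.3 Underestimation and disagreement collapse

Optimism needs only a lower bound on the bonus. Such a bound holds with much less coverage than consistency requires.

**Theorem 3.3.** *Let $\eta\in(0,1)$, $\mu\ge C_\eta\Gamma^-$ and $K\ge C_\eta(d+L)(1+\Gamma/\mu)^2$. Outside an event of probability $\delta$, the event $\mathcal E$ implies*
$$b^{\rm boot}(\phi)\ge(1-\eta)\,\beta\,b^{\rm cnt}(\phi)\qquad\text{for all }\phi\in\mathbb R^d .$$

**Theorem 3.4.** *Let the noise be i.i.d. $N(0,1)$, with $w^\star=0$ and $\lambda=1$. Suppose $\eta\in(0,1)$, $d\ge4$, $K\ge2$, $\mu\ge C_\eta$ and*
$$\log\log\kappa\ge C_\eta(\mu/d+\log d).$$
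*There are a design and a fixed unit vector $\phi$ for which, with probability at least $1/2$, the event $\mathcal E$ holds and $b^{\rm boot}(\phi)\le\eta\,\beta\,b^{\rm cnt}(\phi)$.*

Thus the requirement $d\log\log\kappa$ in Theorem 3.3 has the optimal order whenever $\log\log\kappa\ge C_\eta\log d$. The proofs are in Appendices C and D.

**Intuition.** An adaptive design can displace the ridge estimate by about $\sqrt{d\log\kappa/\mu}$. A displacement of constant size already enlarges the residuals by a constant factor, which gives the first threshold. Reproducing the noise of $\mu$ observations with $d$ parameters takes a displacement exponential in $\mu/d$, which gives the second.

## 4 Further Analysis

**The original setting.** Fix $d$, $\lambda$ and $w^\star$, and suppose $V/n$ converges in probability to a positive definite matrix. Then $\mathbb P(\mathcal E)\to1$ with $\mu$ proportional to $n$ and $\kappa$ constant. Theorem 3.1 gives
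$$\mathrm{Err}=O_{\mathbb P}(K^{-1/2}+n^{-1/2}),$$
with no relation required between $K$ and $n$.

**Weak coverage.** In fixed dimension, consistency holds when $K\to\infty$ and $\mu/\log(e\kappa)\to\infty$. This is the eigenvalue condition that Lai and Wei (1982) found for consistency of least squares itself. Theorem 3.2 shows that it cannot be weakened for the bonus, while Theorem 3.3 applies far below it.

**Repeated updates.** The filtration may contain subsets drawn at earlier critic updates. A union bound therefore extends Theorems 3.1 and 3.3 to an agent that acts on its own bonus and redraws the subsets at each update.

**Unequal variances.** Binary rewards have conditional variances $\sigma_i^2$ that depend on the prompt. Suppose only the sub-Gaussian bound on the noise is kept, with $\sigma$ as a scale parameter. Center $\varepsilon_i^2$ at $\sigma_i^2$ in (1) below. The same proof then bounds
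$$\frac{\big|b^{\rm boot}(\phi)^2-\rho\sum_i\sigma_i^2(\phi^\top\Lambda^{-1}\phi_i)^2\big|}{\beta^2b^{\rm cnt}(\phi)^2}$$
by the right-hand side in Theorem 3.1.

## 5 Related Work

### 5.1 Ensembles for exploration

Bootstrapped value heads were used for exploration by Osband et al. (2016), and Bai et al. (2021) related their spread to the LSVI-UCB bonus. The closest result is that of Dai et al. (2025), from whom we take the estimator and the constant $\beta$.

Finite ensembles are well studied when the learner injects artificial noise (Ash et al., 2022; Janz et al., 2024, 2026; Hwang and Oh, 2026). In particular, Li et al. (2024) track $\Lambda^{-1}$ under adaptive data with about $d\log T$ members over $T$ rounds. Those works handle perturbations that persist between rounds, which we do not. Their perturbations have a prescribed law, however, so the residual effects behind our two thresholds do not arise.

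### 5.2 Resampling and adaptive regression

The multi-head variance is a Monte Carlo version of the jackknife with many deleted observations. Its classical theory concerns independent data or fixed designs (Wu, 1986; Shao and Wu, 1987, 1989). El Karoui and Purdom (2018) and Clarté et al. (2024) study resampling in proportional dimension with independent covariates. We know of no earlier sharp rate, or one-sided threshold, for adaptive designs.

Several of our tools are borrowed. Lemma A.1 is the matrix supermartingale argument of Tropp (2011). The smoothing in Lemma A.2 is a PAC-Bayesian device, as in Oliveira (2016). Weighting subsample fits by determinants goes back at least to Wu (1986); see also Dereziński and Mahoney (2019). Our hard designs feed past noise into the features, following the idea of Lai and Wei (1982) and Lattimore (2023). Chen et al. (2026) show that unregularized adaptive regression can fit a constant fraction of the noise in dimension two. Theorem 3.4 must also preserve coverage and steer every ridge head to nearly the same interpolant.

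## 6 Conclusion and Future Work

The multi-head bonus estimates the count-based bonus above coverage $d\log\kappa$, at a rate that we determined up to constants. It remains conservative down to coverage $d\log\log\kappa$.

We have not shown that the factor $(1+\Gamma/\mu)^2$ in Theorem 3.3 is necessary, and Theorem 3.4 matches that theorem only for large $\kappa$. Like the original result, ours concern linear heads with a fixed target $w^\star$. Drifting targets and learned features are not covered.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Ash, C. Zhang, S. Goel, A. Krishnamurthy, S. Kakade. Anti-concentrated confidence bonuses for scalable exploration. ICLR, 2022.
- C. Bai et al. Principled exploration via optimistic bootstrapping and backward induction. ICML, 2021.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
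- L. Clarté et al. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622, 2024.
- R. Dai et al. CDE: Curiosity-driven exploration for efficient reinforcement learning in large language models. arXiv:2509.09675, 2025.
- M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.
- N. El Karoui, E. Purdom. Can we trust the bootstrap in high-dimensions? JMLR, 2018.
- T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- D. Janz, A. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
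- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.
- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Y. Li, J. Xu, B. Wang, Z.-Q. Luo. Scalable exploration via Ensemble++. arXiv:2407.13195, 2024.
- R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields, 2016.
- I. Osband, C. Blundell, A. Pritzel, B. Van Roy. Deep exploration via bootstrapped DQN. NeurIPS, 2016.
- J. Shao, C. F. J. Wu. Heteroscedasticity-robustness of jackknife variance estimators in linear models. Ann. Statist., 1987.
- J. Shao, C. F. J. Wu. A general theory for jackknife variance estimation. Ann. Statist., 1989.
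- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. Ann. Statist., 1986.

## A Proof for the Consistency Rate

Rescale so that $\sigma=1$. Let $\widehat w=\Lambda^{-1}\sum_i\phi_iG_i$ and $\Delta=\widehat w-w^\star$. The residuals are $\hat\varepsilon_i=\varepsilon_i-\phi_i^\top\Delta$. Define
$$x_i=\Lambda^{-1/2}\phi_i,\qquad h_i=|x_i|^2,\qquad W=\sum_i\hat\varepsilon_i^2x_ix_i^\top,\qquad \bar z=\sum_i\hat\varepsilon_ix_i=\lambda\Lambda^{-1/2}\widehat w .$$
We always have $\sum_ix_ix_i^\top\preceq I$. If $\Lambda\succeq\mu I$ and $\mu\ge2\lambda$, then also
$$h_i\le1/\mu,\qquad \sum_ih_i^2\le d/\mu,\qquad n\ge\operatorname{tr}V\ge d\mu/2 .$$

For a subset $S$, put $\xi_i=\zeta^{-1}\mathbf 1\{i\in S\}-1$ and
$$D=\sum_i\xi_ix_ix_i^\top,\qquad Z=\sum_i\xi_i\hat\varepsilon_ix_i .$$
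Then $I+D\succ0$. Subtracting the normal equations shows that the head $\widehat w^S$ satisfies
$$Y:=\Lambda^{1/2}(\widehat w^S-\widehat w)=(I+D)^{-1}Z .$$
If $\widehat\Sigma$ is the sample covariance of $Y_1,\dots,Y_K$, then $\mathrm{Err}=\|\widehat\Sigma/\rho-I\|$. We first compare $W$ with $I$, and then $\widehat\Sigma$ with $\rho W$.

### The residual matrix

**Lemma A.1.** *If $(\gamma_i)$ is adapted and $\mathbb E[e^{\gamma_i}\mid\mathcal F_{i-1}]\le1$, then $\mathbb E\exp\lambda_{\max}(\sum_i\gamma_i\phi_i\phi_i^\top)\le d$.*

*Proof.* Since $|\phi_i|\le1$, Jensen's inequality gives $\mathbb E[e^{\gamma_i|\phi_i|^2}\mid\mathcal F_{i-1}]\le1$. Hence $\mathbb E[\exp(\gamma_i\phi_i\phi_i^\top)\mid\mathcal F_{i-1}]\preceq I$. For fixed symmetric $H$ and random symmetric $X$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ (Tropp, 2011). So $\operatorname{tr}\exp(\sum_{i\le t}\gamma_i\phi_i\phi_i^\top)$ is a supermartingale starting at $d$. ∎

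**Lemma A.2.** *Let $\mu\ge C(d+\Gamma_0)$. Outside an event of probability $\delta/2$, the event $\mathcal E$ implies $|\bar z|^2\le C\lambda\Gamma/\mu$ and*
$$-C\big(\sqrt{L/\mu}+\Gamma^-/\mu\big)I\preceq W-I\preceq C\big(\sqrt{L/\mu}+\Gamma/\mu\big)I .$$

*Proof.* We discard four events, each of probability at most $\delta/8$.

*The fit.* Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta/8$,
$$\Big|\sum_i\phi_i\varepsilon_i\Big|^2_{(V+\mu I)^{-1}}\le s^2\big(\log\det(I+V/\mu)+2\log(8/\delta)\big).$$
On $\mathcal E$, we have $V+\mu I\preceq2\Lambda$, and the log-determinant is at most $d\log(1+\kappa)$. Since $\Lambda\Delta=\sum_i\phi_i\varepsilon_i-\lambda w^\star$, it follows that $|\Delta|_\Lambda^2\le C_1\Gamma$. Consequently,
$$|\bar z|^2\le\lambda^2|\widehat w|^2/\mu\le(2\lambda/\mu)\big(\lambda|w^\star|^2+|\Delta|_\Lambda^2\big)\le C\lambda\Gamma/\mu .$$

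*The squared noise.* The variables $\varepsilon_i^2-1$ are conditionally centered and sub-exponential. Lemma A.1 therefore applies to $\gamma_i=\pm t(\varepsilon_i^2-1)-Ct^2$ with $t=\sqrt{L/\mu}\le c$. Markov's inequality, used once for each sign, gives on $\mathcal E$
$$\pm\sum_i(\varepsilon_i^2-1)\phi_i\phi_i^\top\preceq CtV+(L/t)I\preceq C\sqrt{L/\mu}\,\Lambda. \tag{1}$$

*The cross term.* Define
$$T(z)=\sum_i\varepsilon_i(\phi_i^\top z)\phi_i\phi_i^\top,\qquad Q(z)=\sum_i(\phi_i^\top z)^2\phi_i\phi_i^\top,$$
$$\Psi(z)=\exp\big(\lambda_{\max}(2T(z)-Q(z))/(2s^2)\big).$$
Lemma A.1 gives $\mathbb E\Psi(z)\le d$ for each fixed $z$. Set $\tau=\sqrt{d/\mu}$ and $\tau_1=\sqrt{C_1\Gamma/\mu}$. With probability at least $1-\delta/8$, the average of $\Psi$ over the ball $B(0,\tau_1+\tau)$ is at most $e^L$. For every $|z|\le\tau_1$, its average over $B(z,\tau)$ is then at most $(1+\tau_1/\tau)^de^L$.

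The average of $2T-Q$ over $B(z,\tau)$ dominates $2T(z)-Q(z)-\tau^2V$. The function $\exp\circ\lambda_{\max}$ is convex and monotone, and
$$d\log(1+\tau_1/\tau)\le Cd\log(2+\Gamma/d)\le C\Gamma^- .$$
Jensen's inequality now yields, on $\mathcal E$ and for all $|z|\le\tau_1$,
$$2T(z)-Q(z)\preceq\tau^2V+C\Gamma^-I\preceq C(\Gamma^-/\mu)\Lambda. \tag{2}$$

Finally,
$$\Lambda^{1/2}(W-I)\Lambda^{1/2}=-\lambda I+\sum_i(\varepsilon_i^2-1)\phi_i\phi_i^\top+Q(\Delta)-2T(\Delta).$$
The lower bound follows from (1) and from (2) at $z=\Delta$. For the upper bound, use (2) at $z=-\Delta$, together with $Q(\Delta)\preceq|\Delta|_\Lambda^2I\preceq C_1(\Gamma/\mu)\Lambda$ and $\Gamma^-\le2\Gamma$. ∎

### The heads

In this subsection the data are fixed and satisfy $\Lambda\succeq\mu I$, $\mu\ge C(d+\Gamma_0)$ and $\|W\|\le A$, where $A\ge1$. We allow two laws for $S$. A *uniform* subset has size $\zeta n$. A *Bernoulli* subset contains each index independently with probability $\zeta$.

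Under both laws the $\xi_i$ are negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb Ee^{a^\top\xi}\le\prod_i\mathbb Ee^{a_i\xi_i}$ when the $a_i$ have a common sign. Splitting a general $a$ by sign and using Cauchy–Schwarz and Hoeffding's lemma gives the first bound in
$$\mathbb Ee^{a^\top\xi}\le e^{|a|^2/(4\zeta^2)},\qquad \Big\|\,\big|\textstyle\sum_i\xi_iv_i\big|\,\Big\|_p\le C\sqrt{p\sum_i|v_i|^2}\quad(p\ge2). \tag{3}$$
The second holds for arbitrary vectors $v_i$. It follows from the first, applied to each coordinate, and Minkowski's inequality in $L^{p/2}$.

Let $\mathcal G=\{\|D\|\le1/2,\ |Z|^2\le A\mu\}$ and $Y^\circ=Y\mathbf 1_{\mathcal G}$.

**Lemma A.3.** *Under both laws, for unit $u$ and $p\ge2$,*
$$\mathbb P(\mathcal G^c)\le Ce^{-c\mu},\qquad \|u^\top Y^\circ\|_p\le C\sqrt{Ap},\qquad \mathbb E|Y-Y^\circ|^2\le CA(1+1/\lambda)^2e^{-c\mu}.$$
*For uniform subsets, moreover, $\|\operatorname{Cov}Y^\circ-\rho W\|\le C(Ad/\mu+|\bar z|^2/n)$.*

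*Proof.* By (3), $u^\top Z$ and $u^\top Du$ are sub-Gaussian with variance proxies $CA$ and $C\sum_i(u^\top x_i)^4\le C/\mu$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-Ce^{-t}$,
$$|Z|^2\le CA(d+t),\qquad \|D\|^2\le C(d+t)/\mu. \tag{4}$$
Taking $t=c\mu$ proves the first claim.

By (3), $\||Du|\|_p\le C\sqrt{p/\mu}$. Since $Y=Z-DY$ and $|Y|\le2\sqrt{A\mu}$ on $\mathcal G$, the second claim follows.

For the third, let $F$ be the Frobenius norm of $\sum_i\xi_i\phi_ix_i^\top$, so that $\|F\|_p\le C\sqrt{pd}$. The matrix $\Lambda_S=\Lambda^{1/2}(I+D)\Lambda^{1/2}$ satisfies $\Lambda_S\succeq\lambda I$. Hence, for every $z$,
$$|z|^2_{\Lambda_S}\ge|z|_\Lambda^2-F|z||z|_\Lambda\ge\tfrac12|z|_\Lambda^2-\tfrac{F^2}{2\lambda}|z|^2_{\Lambda_S}.$$
Thus $|Y|\le(2+F^2/\lambda)|Z|$. Hölder's inequality on $\mathcal G^c$ gives the claim, since powers of $d\le\mu$ are absorbed by the exponential.

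Now let $S$ be uniform. From $Y=Z-DZ+D^2Y$ we obtain
$$u^\top Y^\circ=u^\top Z-u^\top DZ+r,\qquad r=\mathbf 1_{\mathcal G}\,u^\top D^2Y-\mathbf 1_{\mathcal G^c}(u^\top Z-u^\top DZ).$$
On $\mathcal G$ we have $|u^\top D^2Y|\le2|Du|\,\|D\|\,|Z|$. Hölder's inequality and (4) give
$$\|u^\top DZ\|_4\le C\sqrt{Ad/\mu},\qquad \|r\|_2\le C\sqrt A\,d/\mu .$$

It remains to bound the covariance of the linear and quadratic terms. Put $a_i=\hat\varepsilon_iu^\top x_i$, $b_i=(u^\top x_i)x_i$ and $c_i=\hat\varepsilon_ix_i$. Let a tilde denote subtraction of the average over $i$. Since $\xi$ is exchangeable and $\sum_i\xi_i=0$,
$$\mathbb E[(u^\top Z)(u^\top DZ)]=\mathbb E[\xi_1^3-3\xi_1^2\xi_2+2\xi_1\xi_2\xi_3]\sum_i\tilde a_i\,\tilde b_i^\top\tilde c_i .$$
Here $|\tilde b_i|\le2/\mu$, $\sum_i\tilde a_i^2\le A$ and $\sum_i|\tilde c_i|^2\le Ad$. The expression is therefore at most $CA\sqrt d/\mu$ in absolute value. Altogether, $\|\operatorname{Cov}Y^\circ-\operatorname{Cov}Z\|\le CAd/\mu$. The identity $\operatorname{Cov}Z=\rho\frac n{n-1}(W-\bar z\bar z^\top/n)$ completes the proof. ∎

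Let $\widehat\Sigma^\circ$ be the sample covariance of $Y_1^\circ,\dots,Y_K^\circ$. Apply Bernstein's inequality to the sample mean and mean square of $u^\top(Y_k^\circ-\mathbb EY^\circ)$, and take a union bound over the net. With probability at least $1-4e^{-t}$,
$$\|\widehat\Sigma^\circ-\operatorname{Cov}Y^\circ\|\le CA\Big(\sqrt{\tfrac{d+t}K}+\tfrac{d+t}K\Big). \tag{5}$$
The sample standard deviation is a seminorm. Apply Markov's inequality to $\sum_k|Y_k-Y_k^\circ|^2/(K-1)$ and use $\mu\ge C\Gamma_0$. With probability at least $1-\delta/4$,
$$\sup_{|u|=1}\big|\,|u|_{\widehat\Sigma}-|u|_{\widehat\Sigma^\circ}\big|\le\sqrt A\,e^{-c\mu}. \tag{6}$$

### Proof of Theorem 3.1

Since $\mu\ge C\Gamma$, Lemma A.2 allows $A=2$ and gives $|\bar z|^2/n\le C\lambda/\mu$. Combine Lemma A.3 with (6) and with (5) at $t=\log(16/\delta)$. Outside an event of total probability $\delta$, on $\mathcal E$,
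$$\|\widehat\Sigma/\rho-W\|\le C\Big(\sqrt{\tfrac{d+L}K}+\tfrac{d+\lambda}\mu\Big). \tag{7}$$
Adding the bound of Lemma A.2 proves the theorem. For $q$ queries, replace the net in (5) by the $q$ corresponding unit vectors. ∎

## B Proof for Optimality of the Rate

### Probes and chains

A *probe* with vector $\psi$ consists of $N$ observations with feature $\psi/\sqrt N$, where $N\ge\kappa d\mu$. Its *response* is $g=N^{-1/2}\sum\varepsilon_i\sim N(0,1)$. It adds $\psi\psi^\top$ to $V$ and $g\psi$ to $\sum_i\phi_i\varepsilon_i$.

If a prescribed feature has norm greater than one, the design plays zeros from then on. We analyze the unstopped process and check that no stop occurs on the events used. For probes, this follows from $\operatorname{tr}\Lambda\le\kappa d\mu$. We also append zero features to make $\zeta n$ an integer.

Let $\mathbf p,\mathbf q$ be orthonormal, let $0<a\le1/4$, and let $\alpha,\omega>0$. A *chain* of length $R$ is the sequence of probes
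$$\psi_r=a^{-r}(\omega\mathbf q-\alpha t_{r-1}\mathbf p),\qquad t_r=\sum_{l\le r}a^lg_l\qquad(1\le r\le R),$$
where $g_l$ is the response to $\psi_l$ and $t_0=0$. Note that $|t_r|\le2a|g|$ and $\mathbb Et_r^2\le1/15$. If a vector $\theta$ satisfies $\omega\,\theta^\top\mathbf q=\alpha t_R\,\theta^\top\mathbf p$, then
$$\psi_r^\top\theta=\alpha(\theta^\top\mathbf p)f_r,\qquad f_r=\sum_{l=r}^Ra^{l-r}g_l,\qquad |f-g|\le\frac a{1-a}|g|. \tag{8}$$
So a single parameter nearly reproduces all the responses.

### Proof of Theorem 3.2

Write $r_1=\sqrt{d/K}$, $r_2=\sqrt{(\log d)/\mu}$ and $r_3=(d\log\kappa)/\mu$. We show that each of the following bounds holds together with $\mathcal E$, with probability at least $c$, under a suitable design:
$$\mathrm{Err}\ge cr_1-C\tfrac d\mu,\qquad \mathrm{Err}\ge cr_2-C\big(r_1+\tfrac d\mu\big),\qquad \mathrm{Err}\ge cr_3-C\big(r_1+r_2+\tfrac d\mu\big). \tag{9}$$
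This suffices. Let $m$ be the maximum of zero and the three right-hand sides. Successive substitution gives $r_1+r_2+r_3\le C(m+d/\mu)$, and the term $d/\mu=r_3/\log\kappa$ is absorbed when $\kappa$ is large.

Below, (6) and (7) are used with a small constant $\delta$, so that $L\le Cd$. The *tabular design* plays each basis vector $M=\lceil\mu\rceil$ times, and it satisfies $\mathcal E$.

**First bound.** Use the tabular design. By Lemmas A.2 and A.3, with probability at least $3/4$ the data give $\|W\|\le2$ and $\rho I/2\preceq\Sigma^\circ\preceq2\rho I$, where $\Sigma^\circ=\operatorname{Cov}Y^\circ$. Fix such data. With $U_k=Y_k^\circ-\mathbb EY^\circ$,
$$\widehat\Sigma^\circ-\Sigma^\circ=\frac1K\sum_k(U_kU_k^\top-\Sigma^\circ)-\frac1{K(K-1)}\sum_{k\ne l}U_kU_l^\top .$$
The two sums are centered and orthogonal in $L^2$. Hence $X=\|\widehat\Sigma^\circ-\rho I\|$ satisfies
$$d\,\mathbb EX^2\ge\mathbb E\|\widehat\Sigma^\circ-\Sigma^\circ\|_F^2\ge\frac{(\operatorname{tr}\Sigma^\circ)^2-\|\Sigma^\circ\|_F^2}K\ge\frac{cd^2}K .$$
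Jensen's inequality gives $\|\Sigma^\circ-\rho I\|\le\|X\|_2$. Integrating (5) then gives $\|X\|_4\le\|X\|_2+Cr_1\le C\|X\|_2$. By the Paley–Zygmund inequality, $X\ge cr_1$ with probability at least $c$. Now apply (6).

**Second bound.** In the tabular design, $W_{jj}\ge\chi_j^2/(M+1)$. Here $\chi_j^2$ is the centered sum of squares of the noise in coordinate $j$. These variables are independent and have law $\chi^2_{M-1}$.

Choose $t\ge c\sqrt{\log d}$ so that the standard normal tail at $t$ equals $1/(4\sqrt d)$. Since $M\ge Cd$, the Berry–Esseen theorem gives
$$\mathbb P\big(\chi_j^2\ge M-1+t\sqrt{2(M-1)}\big)\ge1/(8\sqrt d).$$
This occurs for some $j$ with probability at least $1-e^{-\sqrt d/8}$. In that case $\|W-I\|\ge cr_2-2/\mu$, and we apply (7).

**Third bound.** Name the basis $\mathbf p,\mathbf q_1,\dots,\mathbf q_J$, where $J=d-1$. Play the tabular design, followed by one chain on each pair $(\mathbf p,\mathbf q_j)$, with
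$$a=\tfrac14,\qquad R=\lfloor\tfrac16\log\kappa\rfloor,\qquad \omega=\sqrt\mu,\qquad \alpha=\sqrt{\mu/(JR)},\qquad N=\lceil\kappa d\mu\rceil .$$
Let $t^{(j)}$ be the final value of $t_r$ in chain $j$, and set $\theta=\mathbf p+(\alpha/\omega)\sum_jt^{(j)}\mathbf q_j$. Concatenate the vectors in (8) to form $f,g\in\mathbb R^{JR}$.

Each event asserted in the rest of this proof has probability at least $0.99$, by Markov's or Chebyshev's inequality, once $\kappa$ and the constants are large.

Since $\mathbb E\operatorname{tr}\Lambda\le Cd\mu16^R\le Cd\mu\sqrt\kappa$, the event $\mathcal E$ holds. Also $JR/2\le|g|^2\le2JR$ and $|\theta|^2\le2$. By (8), $f^\top g\ge\frac23|g|^2$ and
$$\mu\le|\theta|_\Lambda^2=(M+1)|\theta|^2+\alpha^2|f|^2\le C\mu .$$

Put $U=\sum_i\phi_i\varepsilon_i=\Lambda\Delta$. The chains contribute $\alpha f^\top g$ to $\theta^\top U$. Given $g$, the tabular observations contribute an $N(0,M|\theta|^2)$ variable. Hence $\theta^\top U\ge\sqrt{\mu JR}/4$.

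Write $\Delta=\Delta_{\mathbf p}\theta+y$, where $\Delta_{\mathbf p}=\mathbf p^\top\Delta$ and $y\in\operatorname{span}(\mathbf q_j)$. The $\mathbf q_j$-coordinates of all features are deterministic, and the corresponding block of $\Lambda$ is diagonal. Thus $\mathbb E\sum_j(\mathbf q_j^\top U)^2/|\mathbf q_j|_\Lambda^2\le J$, which gives $y^\top U\le C\sqrt J\,|y|_\Lambda$. From $|y|_\Lambda^2=y^\top U-\Delta_{\mathbf p}\,y^\top\Lambda\theta$ we obtain $|y|_\Lambda\le C\sqrt J+|\Delta_{\mathbf p}||\theta|_\Lambda$. Therefore
$$\tfrac14\sqrt{\mu JR}\le\Delta_{\mathbf p}|\theta|_\Lambda^2+\theta^\top\Lambda y\le C\mu|\Delta_{\mathbf p}|+C\sqrt{\mu J}.$$
For large $R$, this gives $\mu\Delta_{\mathbf p}^2\ge cJR$.

Apart from padding, the data consist of batches $b$, each with $n_b\ge\mu$ copies of a feature $\phi_b$. If $\bar\varepsilon_b$ is the mean noise in batch $b$, then
$$\sum_{i\in b}\hat\varepsilon_i^2=\chi_b^2+n_b(\bar\varepsilon_b-\phi_b^\top\Delta)^2,\qquad \chi_b^2\sim\chi^2_{n_b-1}.$$
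The $\chi_b^2$ are independent of all batch means, and hence of the design, $\theta$ and $\Delta$. Since $\mathbb E|\chi_b^2-n_b|\le3n_b/\sqrt\mu$,
$$\sum_b(\theta^\top\phi_b)^2|\chi_b^2-n_b|\le C|\theta|_\Lambda^2/\sqrt\mu\le C\sqrt\mu .$$
Keep only the squared term from the tabular batch of $\mathbf p$, whose mean noise satisfies $M\bar\varepsilon_{\mathbf p}^2\le C$. This yields
$$\theta^\top\Lambda^{1/2}(W-I)\Lambda^{1/2}\theta\ge M(\bar\varepsilon_{\mathbf p}-\Delta_{\mathbf p})^2-C\sqrt\mu-|\theta|^2\ge cJR-C\sqrt\mu .$$
Hence $\lambda_{\max}(W)-1\ge cr_3-Cr_2$, and (7) gives the last bound in (9). ∎

## C Proof for the One-Sided Guarantee

The matrix $W$ may now be very large, so the expansion in Lemma A.3 is no longer accurate enough. We replace it with an exact determinant identity.

Put $x=n/(d\mu)$. We may assume $x\ge1/2$, since otherwise $\mathcal E$ is empty. Replacing $\kappa$ by $\min(\kappa,1+x)$ preserves both $\mathcal E$ and the hypotheses.

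Let $\nu=\Gamma^-/\mu$. We write $o(1)$ for quantities that tend to zero with $\nu$, uniformly in everything except $\eta$, $\zeta$ and $s$. Fix data in $\mathcal E$ that satisfy the conclusion of Lemma A.2. With $A=C(1+\Gamma/\mu)$,
$$(1-o(1))I\preceq W\preceq AI,\qquad |\bar z|^2\le C\lambda A .$$
Since $A\le C(3+\log\kappa)$, we have $\log A\le C\nu\mu/d$ and $A\le C\sqrt x$. Also $\mu/d\ge1/\nu$. Hence, for each fixed $c'>0$,
$$Ae^{-c'\mu/d},\qquad Ade^{-c'\mu},\qquad Ad/\sqrt n,\qquad |\bar z|^2/n\qquad\text{are all }o(1). \tag{10}$$
Fix a unit vector $u$.

**Step 1: Bernoulli subsets.** Let $t=\mathbb E\,u^\top Y^\circ$, so that $|t|\le C\sqrt A$. Consider
$$g(\xi)=\det(I+D)\,(u^\top Y-t)=-\det\begin{pmatrix}I+D&Z\\u^\top&t\end{pmatrix}.$$
Each $\xi_i$ enters the last matrix through the rank-one term $\xi_i\binom{x_i}0\binom{x_i}{\hat\varepsilon_i}^{\!\top}$. So $g$ is a polynomial that is affine in each variable. Its constant term is $-t$, and the coefficient of the monomial $\xi_i$ is $\hat\varepsilon_iu^\top x_i-th_i$.

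The $\xi_i$ are independent and centered with variance $\rho$, so distinct monomials are orthogonal. Keeping only degrees zero and one,
$$\mathbb Eg^2\ge t^2+\rho\sum_i(\hat\varepsilon_iu^\top x_i-th_i)^2\ge\frac{\rho\,u^\top Wu}{1+\rho\sum_ih_i^2}\ge\rho-o(1).$$
The middle step uses the triangle inequality and Cauchy–Schwarz.

We now remove the determinant. The eigenvalues of $D$ exceed $-1$. Hence $0<\det(I+D)\le e^{\operatorname{tr}D}$ and $\|\operatorname{adj}(I+D)\|\le e^{1+\operatorname{tr}D}$. By (3), $\operatorname{tr}D=\sum_i\xi_ih_i$ is sub-Gaussian with variance proxy $Cd/\mu$. Split $\mathbb Eg^2$ into three parts.

- The event $\mathcal G\cap\{\operatorname{tr}D\le\eta/4\}$ contributes at most $e^{\eta/2}\operatorname{Var}(u^\top Y^\circ)$.
- On $\mathcal G\cap\{\operatorname{tr}D>\eta/4\}$, use $|g|\le e^{\operatorname{tr}D}|u^\top Y^\circ-t|$. By Hölder's inequality and Lemma A.3, the contribution is at most $CAe^{-c\eta^2\mu/d}$.
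- On $\mathcal G^c$, use $|g|\le e^{1+\operatorname{tr}D}(|Z|+|t|)$. The contribution is at most $CAde^{-c\mu}$.

By (10),
$$\operatorname{Var}(u^\top Y^\circ)^{1/2}\ge e^{-\eta/4}\sqrt\rho-o(1). \tag{11}$$

**Step 2: Uniform subsets.** Mark the Bernoulli quantities with primes. Construct $S$ from $S'$ by adding or deleting uniformly chosen indices until its size is $\zeta n$. Then $S$ is uniform.

Write $\xi-\xi'=\bar\chi\mathbf 1+\chi$, where $\sum_i\chi_i=0$. Since $\bar\chi=-n^{-1}\sum_i\xi_i'$, we have $\|\bar\chi\|_4\le C/\sqrt n$. The vector $\chi$ is exchangeable, and
$$\mathbb E|\chi|^2\le\zeta^{-2}\,\mathbb E\big||S'|-\zeta n\big|\le C\sqrt n .$$
Therefore $\mathbb E\chi\chi^\top\preceq Cn^{-1/2}I$.

We have $(I+D)(Y-Y')=Z-Z'-(D-D')Y'$. On $\mathcal G\cap\mathcal G'$, this gives
$$|Y-Y'|\le2|\bar\chi|\big(|\bar z|+2|Z'|\big)+2\Big|\sum_i\chi_i\hat\varepsilon_ix_i\Big|+4\sqrt{A\mu}\,\Big\|\sum_i\chi_ix_ix_i^\top\Big\|_F .$$
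Use $\operatorname{tr}W\le Ad$ and $\sum_ih_i^2\le d/\mu$ on this event, and Lemma A.3 on its complement. By (10),
$$\mathbb E\big(u^\top(Y^\circ-Y'^\circ)\big)^2\le C\big(|\bar z|^2/n+Ad/\sqrt n+Ae^{-c\mu}\big)=o(1).$$
So (11) also holds for uniform subsets, uniformly in $u$.

**Step 3: Finitely many heads.** By (5), (6) and (10), with conditional probability at least $1-\delta/2$,
$$\inf_{|u|=1}|u|_{\widehat\Sigma}\ge e^{-\eta/4}\sqrt\rho-o(1)-C\big(A^2(d+L)/K\big)^{1/4}.$$
For large $C_\eta$, this is at least $(1-\eta)\sqrt\rho$, which proves Theorem 3.3. ∎

## D Proof for Disagreement Collapse

### The design

Name the basis $\mathbf e,\mathbf p,\mathbf q_0,\dots,\mathbf q_J$, where $J=d-3$. The query will be $\mathbf e$. Let $a\le1/4$ be a small multiple of $\eta$, to be fixed at the end. The constants $c,C$ do not depend on $a$. Set
$$M=\lceil8\mu\rceil,\quad m=\lceil M/J\rceil,\quad B=Ma^{-m},\quad R=\lceil dM^3B^4/a^2\rceil,\quad N=\lceil K\kappa d\mu\rceil .$$
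Then $\log R\le C_\eta(\mu/d+\log d)$. The hypothesis therefore lets us assume $\kappa\ge CR^{2R}$ for any required constant $C$.

The design has three phases.

1. Play $M$ single observations, indexed by a set $\mathcal I$ and split into $J$ possibly empty blocks of length at most $m$. The $r$-th feature of block $j$ is $\mathbf e/2+z_i$, where $z_i=B^{-1}a^{-r}(\mathbf q_j-t_{r-1}\mathbf p)$. Here $t_r$ is formed as in a chain, with the noises of block $j$ as responses. Call its final value $t^{(j)}$.
2. Play a chain of length $R$ on $(\mathbf p,\mathbf q_0)$, with $1/R$ in place of $a$ and with $\alpha=\omega=1/B$. Call its responses $g$ and its final value $t^{(0)}$.
3. For each $0\le j\le J$, play the probe $2R^R(\mathbf q_j-t^{(j)}\mathbf p)$. Call these responses $g'$.

Define
$$\theta=B\Big(\mathbf p+\sum_{j=0}^Jt^{(j)}\mathbf q_j\Big),\qquad r_i=\varepsilon_i-\phi_i^\top\theta .$$
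The first phase makes $\theta$ a near-interpolant on $\mathcal I$. The other two phases force every head close to $\theta$.

By Markov's and Chebyshev's inequalities, with probability at least $0.9$,
$$\sum_{i\in\mathcal I}\varepsilon_i^2\le2M,\qquad R/2\le|g|^2\le2R,\qquad |g'|^2\le Cd,$$
and the centered sum of squares of the noise in every probe is at most $2N$. Fix such data.

Then $|z_i|\le(1+\sqrt{2M})/M\le1/2$ and $|\theta|^2\le CMB^2$. Also $\operatorname{tr}\Lambda\le CR^{2R}(d+M)\le\kappa d\mu$. In particular, the design never stops.

Index all probes by $b$, with vectors $\psi_b$ and responses $g_b$. The probes of phase 3 are orthogonal to $\theta$. Applying (8) to the first two phases gives
$$\sum_{i\in\mathcal I}r_i^2\le4a^2M,\qquad \sum_b(g_b-\psi_b^\top\theta)^2\le Cd,\qquad \sum_{i\in b}r_i^2\le CN\ \text{ for each }b. \tag{12}$$

### Coverage

Let $P=\sum_b\psi_b\psi_b^\top$, regarded as an operator on $\mathbf e^\perp$. Write $y\in\mathbf e^\perp$ as $y=y_*\theta/B+\sum_jy_j\mathbf q_j$.

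In phase 2, $\psi_r^\top y=(y_*f_r+R^ry_0)/B$, and $|f|^2\ge R/4$. This phase contributes at least $Ry_*^2/(8B^2)-2R^{2R}y_0^2$ to $|y|_P^2$. Phase 3 contributes $4R^{2R}\sum_jy_j^2$. Hence
$$|y|_P^2\ge\frac R{8B^2}\Big(y_*^2+\sum_jy_j^2\Big)\ge\frac{cR}{MB^2}|y|^2\ge M|y|^2. \tag{13}$$
For every real $v$, it follows that
$$|v\mathbf e+y|_\Lambda^2\ge Mv^2/8-M|y|^2/4+M|y|^2\ge\mu(v^2+|y|^2).$$
So $\mathcal E$ holds. Moreover,
$$b^{\rm cnt}(\mathbf e)^2\ge1/|\mathbf e|_\Lambda^2=1/(1+M/4). \tag{14}$$

### Agreement of the heads

For one head, put $\pi_i=1+\xi_i$ and write $\widehat w^S=\theta+v\mathbf e+y$, where $y\perp\mathbf e$. The head's prediction at $\mathbf e$ is $v$.

Let $\mathcal H$ be the event that the average of $\pi_i$ within every probe is at least $1/2$. By Chebyshev's inequality, it holds for all $K$ heads with probability at least $1-CK(R+d)/N\ge0.9$.

The head minimizes $\sum_i\pi_i(\varepsilon_i-\phi_i^\top w)^2+|w|^2$. Compare its objective value with that of $\theta$, and put $U=\sum_{i\notin\mathcal I}\pi_ir_i\phi_i$. On $\mathcal H$,
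$$\tfrac12|y|_P^2\le2y^\top U+\sum_{i\in\mathcal I}\pi_ir_i^2+|\theta|^2,\qquad\text{so}\qquad |y|_P^2\le C\big(|U|^2_{P^{-1}}+MB^2\big).$$
The mean of $U$ is $\sum_b(g_b-\psi_b^\top\theta)\psi_b$. By (3) and (12),
$$\mathbb E|U|^2_{P^{-1}}\le\sum_b(g_b-\psi_b^\top\theta)^2+C\sum_b|\psi_b|^2_{P^{-1}}\le Cd .$$
Together with (13) and the choice of $R$, this gives $\mathbb E[|y|^2\mathbf 1_{\mathcal H}]\le CdM^2B^4/R\le Ca^2/M$.

In the next two displays, all sums run over $\mathcal I$. The normal equation in direction $\mathbf e$ is
$$\Big(4+\sum\pi_i\Big)v=2\sum\pi_i(r_i-z_i^\top y).$$
Let $v^*=2\sum_{i\in\mathcal I}r_i/(4+M)$, which is the same for all heads. Then
$$|v-v^*|\le\frac{\big|\sum\xi_i(2r_i-v^*)\big|}{4+\sum\pi_i}+|y| .$$
By (3) and (12), the numerator has $L^4$ norm at most $Ca\sqrt M$. The denominator is always at least $4$, and it is at least $M/2$ except with probability $e^{-cM}$. Its reciprocal therefore has $L^4$ norm at most $C/M$. Thus $\mathbb E[(v-v^*)^2\mathbf 1_{\mathcal H}]\le Ca^2/M$.

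Finally, $b^{\rm boot}(\mathbf e)^2\le\sum_k(v_k-v^*)^2/(K-1)$. By Markov's inequality, with total probability at least $0.7$, the event $\mathcal E$ holds and $b^{\rm boot}(\mathbf e)^2\le Ca^2/M$. Comparing with (14) and taking $a=c\eta$ proves Theorem 3.4. ∎
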